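\documentclass{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\relu}[1]{\left[#1\right]_+}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\hw}{\hat{\mathbf{w}}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\bph}{\boldsymbol{\phi}}
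\newcommand{\bnu}{\boldsymbol{\nu}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sign}{sign}

\title{No Low Rank Needed:\\ Distant KKT Sets for ReLU Networks Trained on Full-Rank Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reconstruction attacks based on implicit bias search for a dataset that explains a trained network through the KKT conditions of margin maximization. Refael, Smorodinsky, Lindenbaum and Safran proved that for two-layer ReLU networks this search has exact solutions arbitrarily far from the training set, provided that the data lie in a proper subspace. We remove this assumption: distant solutions exist for every training set in dimension at least two. The statement fails in dimension one and at depth three. Distant solutions cannot always be put on the margin, but we show that they can when the decision boundary crosses the hyperplane of every neuron in a suitable sense. They then satisfy all the KKT conditions, and for regular decision boundaries we find the exact threshold on the margin values that can occur. Finally, for Gaussian inputs with noisy labels and any sample size between $Cd$ and $e^{cd}$, we prove that with high probability every bias-free max-margin network without redundant neurons is also a KKT point, with the same margin, of datasets arbitrarily far from its own.
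\end{abstract}

\section{Introduction}

The parameters of a neural network can reveal the examples it was trained on. A prominent demonstration is the attack of Haim et al.~\cite{haim}. Gradient flow steers homogeneous classifiers toward Karush--Kuhn--Tucker (KKT) points of a margin maximization problem \cite{lyu,ji}, and the attack looks for inputs that make the released parameters satisfy the stationarity equation of that problem.

Refael et al.~\cite{refael} showed that solving this equation need not bring an attacker near the data. If the training inputs do not span $\R^d$, each can be split into two points along a direction that the network ignores. This gives exact solutions on the margin at any distance from the training set. The assumption is restrictive, since it fails almost surely once $n\ge d$ inputs are drawn from a density. For data that span $\R^d$, the results of \cite{refael} guarantee only a bounded displacement, which stops at the nearest change of activation pattern. This leaves the following question:
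\begin{quote}
\textit{Are distant solutions an artifact of rank-deficient data, or do they persist when the network depends on every input direction?}
\end{quote}

We show that they persist. Instead of moving the training points, we discard them and rebuild the stationarity equation one neuron at a time. The equation of a neuron can be controlled by points on the two sides of its hyperplane, and that hyperplane extends to infinity. Most of the work goes into placing the new points on the margin with the correct labels, and into proving that max-margin networks have the geometry this requires.

Section~\ref{sec:background} fixes notation, and Section~\ref{sec:main} states the results. Section~\ref{sec:examples} gives examples that delimit them, and Section~\ref{sec:summary} discusses what remains open. Proofs appear in the appendices.

\paragraph{Our contribution.} We strengthen the main theorem of \cite{refael}, restated below as Theorem~\ref{thm:old}, as follows.
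\begin{itemize}
\item In Subsection~\ref{sec:exact} we prove that arbitrarily distant solutions exist with no assumption on the data (Theorem~\ref{thm:any}). Under a crossing condition on the decision boundary, they can also be placed on the margin and made to satisfy all the KKT conditions. For networks with biases we locate a sharp threshold on the margin value (Theorem~\ref{thm:margin}).
\item In Subsection~\ref{sec:random} we treat Gaussian data with noisy labels, where the sample size may be exponential in the dimension. For bias-free max-margin networks without redundant neurons, we obtain distant solutions of all the KKT conditions without assuming anything about the decision boundary (Theorem~\ref{thm:random}).
\item In Subsection~\ref{sec:approx} we extend the constructions to approximate KKT points. The distance remains unbounded and the residual does not grow (Theorem~\ref{thm:approx}).
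\item In Section~\ref{sec:examples} we show that Theorem~\ref{thm:any} fails in dimension one and at depth three, and that no statement about the margin can hold for all training sets (Proposition~\ref{prop:limits}).
\end{itemize}

\subsection*{Additional related work}

\paragraph{Identifiability of training data.} Recovery guarantees are known for univariate ReLU networks \cite{smor}, for polynomial activations \cite{shen}, and for models that are linear in their parameters \cite{iurada,tansley}. In the negative direction, Tansley and Cartis \cite[Proposition 3.4]{cartis} consider analytic activations with weight decay. When there are few distinct neurons and a Jacobian has full rank, they find a manifold of solutions near the training set. Our solutions are arbitrarily distant, and we do not bound the number of neurons.

\paragraph{Origins of the techniques.} The use of the affine dependence of the gradient on the input within an activation region comes from \cite{refael}. Pairs of oppositely labeled margin points are a standard way to teach a linear classifier \cite{liu}. Points lying both on the decision boundary and on a neuron's hyperplane are the dual points of hard-label model extraction \cite{carlini}, and our crossing condition asks for such points at infinity. Our norm bound adapts the idea of Bubeck et al.~\cite{bubeck} of perturbing a random neuron by a Hermite-weighted sum of the data. Their bound has a better exponent but concerns approximate fitting, whereas we need a margin at every sample. We also use the convex formulation of wide networks \cite{bach}, and pruning to linearly independent neurons as in \cite{mishkin}.

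\section{Preliminaries, background and notation}\label{sec:background}

\paragraph{Notation and terminology.} The training set is $S=\{(\bx_i,y_i)\}_{i=1}^n\subset\R^d\times\{\pm1\}$, and $d(S,S')$ is the least Euclidean distance between an input of $S$ and an input of $S'$. We study networks
\[
\Phi(\bx)=\Phi(\bt;\bx)=\sum_{j=1}^k v_j\relu{\ip{\bw_j}{\bx}+b_j}.
\]
Put $\bu_j=(\bw_j,b_j)$ and $\tilde\bx=(\bx,\kappa)$. Here $\kappa=1$ for networks with biases, while $\kappa=0$ and $b_j=0$ for bias-free networks. Statements cover both models unless we say otherwise. If $\bw_j\neq0$, the hyperplane $\{\bx:\ip{\bu_j}{\tilde\bx}=0\}$ is the \emph{kink} of neuron $j$. A pattern $\bsig\in[0,1]^k$ is \emph{admissible} at $\bx$ if $\sigma_j=1$ whenever $\ip{\bu_j}{\tilde\bx}>0$ and $\sigma_j=0$ whenever $\ip{\bu_j}{\tilde\bx}<0$. As in \cite{refael}, these patterns describe the subgradients of the network. Standard basis vectors are written $\be_j$.

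\paragraph{Preliminaries.} The max-margin problem is
\begin{equation}\label{eq:mm}
\min_{\bt}\tfrac12\|\bt\|^2\quad\text{subject to}\quad y_i\Phi(\bt;\bx_i)\ge p\quad\text{for all } i,
\end{equation}
where the margin $p>0$ only fixes the scale of $\bt$. A feasible $\bt$ is a \emph{KKT point} if $\bt=\sum_i\lambda_iy_i\nabla_{\bt}\Phi(\bt;\bx_i)$ for some subgradients and some $\lambda_i\ge0$ that vanish unless $y_i\Phi(\bx_i)=p$. Every minimizer of \eqref{eq:mm} is a KKT point \cite{lyu}.

A \emph{weighted set} is a finite family of labeled points $(\bz_l,y_l)$ with multipliers $\lambda_l\ge0$ and admissible patterns $\bsig_l$. Its \emph{moment matrix} is
\[
M=\sum_l\lambda_ly_l\,\bsig_l\tilde\bz_l^\top\in\R^{k\times(d+1)},
\]
with rows $\bm_1,\dots,\bm_k$. Without a prior, the attack of \cite{haim} minimizes the \emph{residual} $\|\bt-\sum_l\lambda_ly_l\nabla_{\bt}\Phi(\bt;\bz_l)\|$. The square of the residual equals
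\begin{equation}\label{eq:res}
\sum_{j=1}^k\Big(\|\bu_j-v_j\bm_j\|^2+(v_j-\ip{\bu_j}{\bm_j})^2\Big),
\end{equation}
so it depends on the weighted set only through $M$.

At a KKT point, \eqref{eq:res} gives $|v_j|=\|\bu_j\|$. Zero neurons impose no condition, so we delete them and assume throughout that $v_j\ne0$ and $\bu_j\neq0$. Then \eqref{eq:res} is strictly convex in $M$, and its minimizer $M^*$ has rows
\[
\bm_j^*=\frac{2v_j}{v_j^2+\|\bu_j\|^2}\,\bu_j .
\]
At a KKT point, $\bm_j^*=\bu_j/v_j$ and $\sign v_j=\sum_i\lambda_iy_i\relu{\ip{\bu_j}{\tilde\bx_i}}/\|\bu_j\|$. Hence neurons with positively proportional $\bu_j$ impose the same equation. They can be merged without changing $\Phi$ or $\|\bt\|$, and the hypotheses below on KKT points need only hold after merging.

\section{Distant KKT sets}\label{sec:main}

\paragraph{Framework.} As in \cite{refael}, the attacker knows the architecture and $\bt$, but neither $n$ nor anything about the location of the data. We distinguish solutions of the attacker's objective from solutions of the entire KKT system.

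\begin{definition}[KKT sets]
A \emph{KKT set} is a weighted set with residual zero. It is a \emph{full KKT set with margin $q>0$} if, in addition, $y_l\Phi(\bz_l)=q$ for all $l$. A margin $q$ is \emph{attainable} if for every $r>0$ there is a full KKT set $S_r$ with margin $q$ and $d(S,S_r)>r$.
\end{definition}

The first notion is that of \cite{refael}. The second says that $\bt$ is a KKT point of the max-margin problem for the new dataset. The result we improve is the following.

\begin{theorem}[{Refael et al.~\cite[Theorem 4]{refael}}]\label{thm:old}
Let $\bt$ be a KKT point for $S$, and suppose that $\spn\{\bx_1,\dots,\bx_n\}\neq\R^d$. For every $r>0$ there is a KKT set $S_r$ with $d(S,S_r)>r$ on which $|\Phi|=p$.
\end{theorem}

Its proof needs only a vector $\bnu\ne0$ orthogonal to all $\bw_j$. Replace each $\bx_i$ having $\lambda_i>0$ by the two points $\bx_i\pm t\bnu$, with multipliers $\lambda_i/2$. This preserves $M$ and all pre-activations. Thus $p$ is attainable, with at most $2n$ points, whenever the $\bw_j$ do not span $\R^d$. Our concern is the case where no such $\bnu$ exists.

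\subsection{Exact KKT points}\label{sec:exact}

The results of this subsection are proved in Appendix~\ref{app:exact}. The first one drops the hypothesis of Theorem~\ref{thm:old}.

\begin{theorem}\label{thm:any}
Let $\bt$ be a KKT point for an arbitrary training set $S$. Every nonempty open set $\Omega\subset\R^d$ that meets each kink contains a KKT set of at most $2k+2$ points. In particular, if $d\ge2$, then for every $r>0$ there is a KKT set $S_r$ with $d(S,S_r)>r$.
\end{theorem}

These sets are global minima of the attack's objective. However, they need not lie on the margin and their labels need not agree with the network, so a more careful attacker could reject them. Overcoming this requires some hypothesis, because the margin may be a bounded set (Proposition~\ref{prop:limits}). Our hypothesis concerns the behavior of the network at infinity, which is described by
\[
\Phi_\infty(\bx)=\sum_{j=1}^kv_j\relu{\ip{\bw_j}{\bx}}.
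\]
A \emph{face} is a nonempty set obtained by prescribing the sign ($+$, $-$ or $0$) of every $\ip{\bw_j}{\bx}$. It is a relatively open convex cone, and $\Phi_\infty$ is linear on its closure. Faces of dimension $d$ are \emph{cells} and faces of dimension $d-1$ are \emph{facets}. A cell $C$ has a pattern $\bsig(C)\in\{0,1\}^k$, which indicates the positive signs. A face is \emph{crossed} if $\Phi_\infty$ takes both positive and negative values on it.

\begin{definition}[Crossing]\label{def:cross}
A network is \emph{crossing} if all $\bw_j$ are nonzero and each hyperplane $\bw_j^\perp$ contains two crossed facets on which $\Phi_\infty$ is given by linearly independent linear forms on $\bw_j^\perp$.
\end{definition}

In words, the decision boundary at infinity passes through every hyperplane, and its trace there is not flat. This is compatible with weights of full rank.

Two regularity properties will make our bound on the margin sharp. The network is \emph{connected} if any two crossed cells are joined by a chain of cells in which consecutive ones share a crossed facet. It is \emph{transversal} if, for every $\bz\ne0$ with $\Phi_\infty(\bz)=0$, the vector $\sum_{j:\ip{\bw_j}{\bz}>0}v_j\bw_j$ and the vectors $\bw_j$ orthogonal to $\bz$ form a linearly independent family.

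Let $\bs\in\R^k$ be the last column of $M^*$, and let $T=\sum_jv_j\ip{\bu_j}{\bm_j^*}$. At a KKT point, $s_j=b_j/v_j$ and $T=\|\bt\|^2/2$. With $C$ ranging over crossed cells and $1/0=\infty$, define
\[
\|\bs\|_\times=\min\Big\{\sum_C|a_C|:\ \bs=\sum_Ca_C\,\bsig(C)\Big\},\qquad
q_0=\min_j\frac{|v_j|\,\|\bu_j\|^2}{2|b_j|},\qquad
q_*=\frac{T}{\|\bs\|_\times}.
\]

\begin{theorem}\label{thm:margin}
Let $\bt$ be a KKT point for $S$. Suppose that the network is crossing and that no two of the $\bw_j$ are parallel.
\begin{enumerate}[label=(\alph*)]
\item The conclusion of Theorem~\ref{thm:old} holds: for every $r>0$ there is a KKT set $S_r$ with $d(S,S_r)>r$ on which $|\Phi|=p$.
\item Every margin $0<q<q_0$ is attainable, with at most $8k$ points. In the bias-free case, every $q>0$ is attainable.
\item If the network is connected, every margin $0<q<q_*$ is attainable.
\item If the network is transversal, no margin $q>q_*$ is attainable.
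\end{enumerate}
\end{theorem}

By part (b), an attacker who does not know $p$ cannot exclude distant datasets even by checking every KKT condition. For connected and transversal networks, parts (c) and (d) tell us what knowing $p$ changes: it rules out arbitrarily distant full KKT sets if $p>q_*$, and fails to do so if $p<q_*$.

The construction is explicit. In a crossed cell, two distant margin points with opposite labels can produce any moment that satisfies one inequality. Opposite moments in two adjacent cells cancel for all neurons except the one that separates the cells. The second crossed facet in Definition~\ref{def:cross} provides the freedom needed to satisfy all the inequalities at once.

\subsection{Max-margin networks on random data}\label{sec:random}

KKT points form a set of measure zero, so it is not enough to know that a property of networks is generic. We now prove that distant full KKT sets exist for solutions of \eqref{eq:mm} on data that are far from every proper subspace. In this subsection $p=1$, and the proofs are in Appendix~\ref{app:random}.

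A \emph{max-margin network} minimizes \eqref{eq:mm} over all widths. Every global minimizer at a fixed width greater than $n$ is one. A bias-free KKT point is \emph{irredundant} if the $k$ vectors $(\relu{\ip{\bw_j}{\bx_i}})_{i\in I}$ are linearly independent, where $I=\{i:y_i\Phi(\bx_i)=1\}$. Irredundant bias-free max-margin networks exist whenever the bias-free problem is feasible (Lemma~\ref{lem:dual}).

A network is \emph{nondegenerate} if the numbers $|v_j|\|\bw_j\|$ are positive and distinct and, for all $A\subset[k]$ and $j,l\in[k]$,
\[
\sum_{i\in A}v_i\bw_i\in\spn\{\bw_j,\bw_l\}\quad\Longrightarrow\quad \bw_i\in\spn\{\bw_j,\bw_l\}\ \text{ for all } i\in A.
\]
For any nonzero $\bw_1,\dots,\bw_k$, this holds for almost all output weights.

\begin{theorem}\label{thm:random}
For every $\eta\in(0,\frac12]$ there are $C_0,c_0>0$ with the following property. Let $C_0d\le n\le e^{c_0d}$, and let $S$ consist of $n$ i.i.d.\ samples with $\bx\sim\mathcal N(0,\rho^2I_d)$ and $\eta\le\Pr(y=1\mid\bx)\le1-\eta$. Put $B=(n/d)^{0.9}/\rho$. With probability $1-o(1)$ as $d\to\infty$, max-margin networks satisfy $\|\bt\|^2=O((n/d)^{0.8}/\rho)$ and $\|\bt\|^2\le B$, and the following statements hold.
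\begin{enumerate}[label=(\alph*)]
\item For every irredundant bias-free max-margin network and every $r>0$, there is a full KKT set $S_r$ with margin $1$, at most $8n$ points, and $d(S,S_r)>r$.
\item The same is true of every irredundant bias-free KKT point with $\|\bt\|^2\le B$ in which no two neurons have both opposite directions and opposite output signs.
\item Let $\rho\ge(n/d)^{0.9}$. Consider any nondegenerate network with biases that is feasible for \eqref{eq:mm} and has $\|\bt\|^2\le B$. If its weights $\bw_j$ span $\R^d$, then it is crossing.
\end{enumerate}
\end{theorem}

For these distributions, Theorem~\ref{thm:old} applies only when $n<d$. Parts (a) and (b) reach exponentially many samples and allow any labeling rule, as long as it is noisy. They do not assume nondegeneracy, which we derive from the randomness of the lengths $\|\bx_i\|$.

\subsection{Approximate KKT points}\label{sec:approx}

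Following \cite{refael}, a weighted set is an \emph{$(\varepsilon,\delta)$-KKT set with margin $p$} if its residual is at most $\varepsilon$ and each of its points satisfies $y_i\Phi(\bx_i)\ge p$ and $\lambda_i(y_i\Phi(\bx_i)-p)\le\delta$. Theorems 8 and 9 of \cite{refael} move points by a bounded amount, with a bound on $\delta$ that worsens with the displacement. Our constructions have neither cost. The proof is in Appendix~\ref{app:exact}.

\begin{theorem}\label{thm:approx}
Let $\bt$ be any parameter vector with nonzero $v_j$ and $\bu_j$.
\begin{enumerate}[label=(\alph*)]
\item If $d\ge2$, then for every weighted set $S$ and every $r>0$ there is a weighted set $S_r$ with the same residual and $d(S,S_r)>r$.
\item If the network is crossing and no two $\bw_j$ are parallel, then Theorem~\ref{thm:margin} holds with ``residual zero'' replaced by ``moment matrix $M^*$'' in the definition of a KKT set. In particular, if $S$ is an $(\varepsilon,\delta)$-KKT set, then arbitrarily distant $(\varepsilon,0)$-KKT sets exist with every margin $0<q<q_0$.
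\end{enumerate}
\end{theorem}

Since $M^*$ is the unique minimizer of \eqref{eq:res}, the distant sets in part (b) have a strictly smaller residual than the training set, unless the latter also has moment matrix $M^*$.

\section{Examples}\label{sec:examples}

\paragraph{A full-rank network and its threshold.} Let $\ba_1,\ba_2,\ba_3\in\R^2$ be unit vectors that sum to zero, and let $b\ne0$. On $\R^2\times\R^2$, take three neurons with weights $(\ba_i,0)$ and output weight $v=\sqrt{1+b^2}$, and three with weights $(0,\ba_i)$ and output weight $-v$. Give all six the bias $b$. Then $\Phi_\infty(\bx,\bx')=v(N(\bx)-N(\bx'))$, where $N(\bx)=\sum_i\relu{\ip{\ba_i}{\bx}}$ is positive away from the origin.

Every cell is a product of two sectors, and every facet is a product of a ray and a sector, so all of them are crossed. Since $N$ has different gradients on different sectors, the network is crossing, and it is clearly connected. At a nonzero zero $(\bx,\bx')$ of $\Phi_\infty$, at most one weight in each plane is orthogonal to the point. These weights are orthogonal to $(\bx,0)$, whereas the sum of the active terms $v_j\bw_j$ is not. Hence the network is transversal.

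Here $T=6v^2$ and $\bs=(b/v)\boldsymbol\beta$, where $\boldsymbol\beta=(1,1,1,-1,-1,-1)$. Each cell activates one or two neurons of each triple, so $|\ip{\boldsymbol\beta}{\bsig(C)}|\le1$ and $\|\bs\|_\times\ge6|b|/v$. Equality holds, because the average pattern with two and one active neurons, minus the average pattern with one and two, is $\boldsymbol\beta/3$. Therefore
\[
q_*=(1+b^2)^{3/2}/|b|.
\]
As $|v_j|=\|\bu_j\|$, the matrix $M^*$ has residual zero. By Theorem~\ref{thm:approx}(b), this network is a KKT point of arbitrarily distant datasets at every margin below $q_*$, and at no margin above it.

\paragraph{Where distant sets do not exist.} The following counterexamples are verified in Appendix~\ref{app:limits}.

\begin{proposition}\label{prop:limits}
Let $S_a\subset\R^d$ consist of the origin, labeled $+1$, and the points $\pm a\be_i$, labeled $-1$.
\begin{enumerate}[label=(\alph*)]
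\item A two-layer KKT point for $S_1$ computes $1-2\|\bx\|_1$. Thus $\{|\Phi|=q\}$ is bounded for every $q$. If $d=1$, every KKT set of this network contains the origin.
\item For every $d$ there are $a>0$ and a homogeneous three-layer KKT point for $S_a$, all of whose KKT sets $S'$ satisfy $d(S_a,S')<a$.
\end{enumerate}
\end{proposition}

\section{Summary and discussion}\label{sec:summary}

Rank deficiency is not the cause of distant solutions in KKT-based reconstruction. For two-layer networks in dimension at least two, the attack's objective always has them. For crossing networks with non-parallel weights, and for irredundant bias-free max-margin networks on noisy Gaussian data, the entire KKT system has them too.

Some cases remain open. Theorem~\ref{thm:random} does not cover $d\le n<C_0d$. With biases, it assumes nondegeneracy and a large input scale, and we do not know whether the true margin is typically below $q_*$. Like Theorem~\ref{thm:old}, our results describe the solutions of the KKT conditions and are not privacy guarantees. In particular, we do not claim that $\bt$ is a global optimum for the distant datasets. An attacker may still benefit from that property or from a prior on the data.

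\appendix

\section{Proofs for Subsections~\ref{sec:exact} and~\ref{sec:approx}}\label{app:exact}

In this appendix $\bt$ need not be a KKT point, so the exact and approximate statements are proved together. Since $S$ is finite, a set can be placed arbitrarily far from $S$ if and only if it can be placed outside arbitrarily large balls.

\subsection{Proofs of Theorem~\ref{thm:any} and Theorem~\ref{thm:approx}(a)}

\begin{lemma}\label{lem:move}
Let $\Omega$ be a nonempty open set that meets every kink. The moment matrix $M$ of any weighted set is also the moment matrix of a weighted set of at most $2k+2$ points of $\Omega$.
\end{lemma}

\begin{proof}
Let $h$ be the number of distinct kinks. Call a pattern \emph{open} if it occurs at a point that lies on no kink, and let $\mathcal S\subset\R^k$ be the span of the open patterns. Passing through a kink $H$ changes the pattern by $\pm J_H$, where $J_H$ has entries $\pm1$ at the neurons with kink $H$ and zeros elsewhere. Any two open patterns differ by a signed sum of the $J_H$, so $\dim\mathcal S\le h+1$. For each $H$, choose $\bz_H\in H\cap\Omega$ lying on no other kink. The two open patterns near $\bz_H$ differ by $\pm J_H$. Hence $\mathcal S$ has a basis of open patterns that occur in $\Omega$.

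A pattern admissible at $\bx$ differs from some open pattern only in coordinates $j$ with $\tilde\bx\perp\bu_j$. So $M$ is the sum of a matrix with columns in $\mathcal S$ and of matrices $\be_j\br_j^\top$, where neuron $j$ has a kink and $\br_j\perp\bu_j$.

On each kink $H$, single out one neuron. For every other neuron $j$ with kink $H$, let $\bsig^j$ be an open pattern near $\bz_H$ with its $j$th entry flipped. This pattern is admissible on $H$ near $\bz_H$. Modulo $\mathcal S$ we have $\be_j\equiv\pm\bsig^j$. Since $J_H\in\mathcal S$, the basis vector of the singled-out neuron is also congruent to a combination of these $\bsig^j$. All neurons with kink $H$ have parallel vectors $\bu_j$. It follows that $M$ is a sum of at most $(h+1)+(k-h)$ terms $\bsig\bxi^\top$, in each of which either $\bsig$ is an open pattern occurring in $\Omega$, or $\bsig=\bsig^j$ and $\bxi\perp\bu_j$. In the bias-free case, every $\bxi$ can be taken with last coordinate zero.

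Fix such a term and write $\bxi=(\bxi',a)$ with $a\in\R$. In the first case, choose $\bz\in\Omega$ on no kink and with pattern $\bsig$. In the second, choose $\bz\in H$ near $\bz_H$. For $t>|a|$, set $\bz'=(t\bz+\bxi')/(t+a)$, so that
\[
\bxi=(t+a)\tilde\bz'-t\tilde\bz .
\]
We have $\bz'\to\bz$ as $t\to\infty$, and $\bz'\in H$ in the second case. Thus for large $t$, the point $\bz'$ lies in $\Omega$ and $\bsig$ is admissible there. The points $(\bz',+1)$ and $(\bz,-1)$, with multipliers $t+a$ and $t$, realize the term. If $\bz'=\bz$, a single point suffices. Distinct base points and large $t$ keep the points of different terms distinct.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any} and Theorem~\ref{thm:approx}(a)]
Apply Lemma~\ref{lem:move} to $S$. By \eqref{eq:res}, the residual is unchanged. When $d\ge2$, every hyperplane meets the exterior of every ball.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:margin} and Theorem~\ref{thm:approx}(b)}

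A \emph{slot} is a pair $(F,\bsig)$, where $F$ is a crossed cell and $\bsig=\bsig(F)$. In the bias-free case we also allow $F$ to be a crossed facet, with any pattern admissible on it. A \emph{load} on a slot is a vector $\bxi\in\R^{d+1}$, which in the bias-free case must lie in $\spn(F)\times\{0\}$. The \emph{contribution} of the load is the matrix $\bsig\bxi^\top$, and its \emph{value} is $\ip{\bph_{\bsig}}{\bxi}$, where
\[
\bph_{\bsig}=\sum_j\sigma_jv_j\bu_j .
\]
For a cell we abbreviate $\bph_C=\bph_{\bsig(C)}$. Loads with total contribution $M$ have total value $\sum_jv_j\ip{\bu_j}{\bm_j}$.

The first lemma turns loads into data, and the second moves value between slots.

\begin{lemma}[Realization]\label{lem:pair}
Let $q>0$, and let $\bxi$ be a load on $(F,\bsig)$ whose value $V$ exceeds $q|\xi_{d+1}|$. Outside any ball there are points $\bz^\pm$ at which $\bsig$ is admissible, and multipliers $\lambda^\pm>0$, such that $\Phi(\bz^\pm)=\pm q$ and $\lambda^+\tilde\bz^+-\lambda^-\tilde\bz^-=\bxi$.
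\end{lemma}

\begin{proof}
Put $\lambda^\pm=(V/q\pm\xi_{d+1})/2>0$. Since $F$ is crossed, the affine function $\bz\mapsto\ip{\bph_{\bsig}}{\tilde\bz}$ is not constant on $\spn(F)$. Choose $\bz^-\in\spn(F)$ where it equals $-q$, and define $\tilde\bz^+=(\bxi+\lambda^-\tilde\bz^-)/\lambda^+$. This vector has last coordinate $\kappa$, the point $\bz^+$ lies in $\spn(F)$, and
\[
\ip{\bph_{\bsig}}{\tilde\bz^+}=(V-q\lambda^-)/\lambda^+=q .
\]
By convexity, $F$ contains a point $\bnu$ with $\Phi_\infty(\bnu)=0$. In a crossing network no cell or facet contains the origin, so $\bnu\ne0$. Replacing $\bz^\pm$ by $\bz^\pm+t\bnu/\lambda^\pm$ preserves all the identities above. For large $t$, both points leave the given ball and their pre-activations have the signs prescribed by $F$. Then $\bsig$ is admissible at both, and $\Phi(\bz^\pm)=\ip{\bph_{\bsig}}{\tilde\bz^\pm}$.
\end{proof}

When we apply the lemma to several loads, we put each pair farther out than the previous ones, so that all points are distinct.

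Let $F,F'$ be facets in $H=\bw_j^\perp$ as in Definition~\ref{def:cross}. Let $C^\pm$ be the cells adjacent to $F$ and let $D^\pm$ be those adjacent to $F'$, where the superscript is the sign of $\ip{\bw_j}{\cdot}$. These four cells are distinct, and they are crossed by continuity. Put
\[
J_H=\bsig(C^+)-\bsig(C^-)=\bsig(D^+)-\bsig(D^-),\qquad \bn_H=\bph_{C^+}-\bph_{C^-}=\bph_{D^+}-\bph_{D^-}.
\]
If no other weight is parallel to $\bw_j$, then $J_H=\be_j$ and $\bn_H=v_j\bu_j$.

\begin{lemma}[Transfer]\label{lem:transfer}
Suppose that the first $d$ coordinates of $\bn_H$ are not all zero. Loads on $C^\pm,D^\pm$ can be modified so that their values become any four numbers with the same sum as before, while their total contribution and their last coordinates stay the same.
\end{lemma}

\begin{proof}
For $\bze\in\R^d\times\{0\}$, add $-\bze,\bze,\bze,-\bze$ to the loads on $C^-,C^+,D^-,D^+$, respectively. The total contribution changes by $J_H\bze^\top-J_H\bze^\top=0$. The values change by
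\[
(-\alpha,\ \alpha+\gamma,\ \beta,\ -\beta-\gamma),\qquad\text{where}\quad
\alpha=\ip{\bph_{C^-}}{\bze},\quad\beta=\ip{\bph_{D^-}}{\bze},\quad\gamma=\ip{\bn_H}{\bze}.
\]
The first two forms are independent on $H\times\{0\}$. The third vanishes there, but not on all of $\R^d\times\{0\}$. Hence $(\alpha,\beta,\gamma)$ can be chosen arbitrarily, and every change with sum zero occurs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:margin} and Theorem~\ref{thm:approx}(b)]
We prove the four assertions for weighted sets with moment matrix $M^*$. Such sets minimize the residual, and at a KKT point they are exactly the KKT sets. Since $J_H=\be_j$, the patterns of the crossed cells span $\R^k$. In particular, $\|\bs\|_\times$ is finite and $M^*$ is the total contribution of some loads on crossed cells.

(a) On each slot, the loads whose value exceeds $p|\xi_{d+1}|$ form a nonempty open cone. So every load is a difference of two loads in this cone. Realize both by Lemma~\ref{lem:pair} with $q=p$, and reverse the labels of the second pair.

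(b) Treat each neuron $j$ separately. Put $\bm_j^*/2$ on $C^+$ and on $D^+$, and put $-\bm_j^*/2$ on $C^-$ and on $D^-$. The total contribution is $\be_j\bm_j^{*\top}$. By Lemma~\ref{lem:transfer} we can make all four values equal to $v_j\ip{\bu_j}{\bm_j^*}/4$, while the last coordinates remain $\pm s_j/2$. The hypothesis of Lemma~\ref{lem:pair} then reads $v_j\ip{\bu_j}{\bm_j^*}>2q|s_j|$. By the formula for $\bm_j^*$, this is $|v_j|\|\bu_j\|^2>2q|b_j|$, which holds because $q<q_0$. Each neuron uses eight points.

(c) Use one slot for each crossed cell. Choose loads with total contribution $M^*$ whose last coordinates $a_C$ attain the minimum defining $\|\bs\|_\times$. This is possible because the columns of $M^*$ can be represented independently of each other.

The linear form of $\Phi_\infty$ on any crossed facet is nonzero. It is therefore independent of at least one of the two forms that Definition~\ref{def:cross} provides in the same hyperplane. Hence Lemma~\ref{lem:transfer} moves any amount of value between two cells that share a crossed facet. By connectedness, the total value $T$ can be distributed arbitrarily among the crossed cells. Since $T>q\sum_C|a_C|$, we can give each cell $C$ a value greater than $q|a_C|$. Now apply Lemma~\ref{lem:pair}.

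(d) Fix $q$. We claim that outside some ball, every pattern admissible at a point of $\{|\Phi|=q\}$ is a convex combination of patterns of crossed cells. Otherwise there are counterexamples $\bz_1,\bz_2,\dots$ with $\|\bz_t\|\to\infty$ and $\bz_t/\|\bz_t\|\to\bz$. Since $\Phi-\Phi_\infty$ is bounded, $\Phi_\infty(\bz)=0$. Let $J=\{j:\bw_j\perp\bz\}$ and $\bg=\sum_{j:\ip{\bw_j}{\bz}>0}v_j\bw_j$. Near $\bz$,
\[
\Phi_\infty(\bx)=\ip{\bg}{\bx}+\sum_{j\in J}v_j\relu{\ip{\bw_j}{\bx}} .
\]
By transversality, for small $\tau>0$ we can prescribe $\ip{\bg}{\bx}=\pm\tau$ and $\ip{\bw_j}{\bx}=\pm\tau^2$ for $j\in J$, with arbitrary signs, at a point $\bx=\bz+O(\tau)$. So every $0/1$ pattern that agrees outside $J$ with the signs of the $\ip{\bw_j}{\bz}$ belongs to a crossed cell. For large $t$, all patterns admissible at $\bz_t$ lie in the convex hull of these patterns. This contradiction proves the claim.

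Now take a weighted set outside this ball with moment matrix $M^*$ and with $y_l\Phi(\bz_l)=q$ for all $l$. We may assume $\kappa=1$, since otherwise $q_*=\infty$. Then
\[
q\sum_l\lambda_l=\sum_l\lambda_ly_l\Phi(\bz_l)=T\qquad\text{and}\qquad\bs=\sum_l\lambda_ly_l\bsig_l .
\]
By the claim, $\|\bs\|_\times\le\sum_l\lambda_l=T/q$. Thus $q\le q_*$.
\end{proof}

\section{Proofs for Subsection~\ref{sec:random}}\label{app:random}

We first show that a nondegenerate full-rank network of moderate norm that fits noisy data is crossing. We then verify nondegeneracy and bound the optimal norm. Last, we extend Theorem~\ref{thm:margin}(b) to neurons with opposite directions, which a max-margin network may contain.

For a bias-free KKT point, write $\hw_j=\bw_j/\|\bw_j\|$, $c_j=v_j^2$ and $\varsigma_j=\sign v_j$. We omit the last coordinate, which is zero. Then $v_j\bw_j=c_j\varsigma_j\hw_j$ and $\bm_j^*=\varsigma_j\hw_j$.

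\subsection{Noisy data force crossing}

Call $S$ \emph{$t$-mixed} if, for all orthonormal $\ba,\ba'$, the set $\{\bx:|\ip{\ba}{\bx}|\le t,\ \ip{\ba'}{\bx}>0\}$ contains training points of both labels.

\begin{lemma}\label{lem:mixed}
Let $d\ge4$ and let $S$ be $t$-mixed. Suppose that $\bt$ is nondegenerate and feasible for \eqref{eq:mm}, that the $\bw_j$ span $\R^d$, and that $\|\bt\|^2\sqrt{t^2+\kappa}<2$. Then the network is crossing.
\end{lemma}

\begin{proof}
Suppose that Definition~\ref{def:cross} fails for $H=\bw_j^\perp$. Then there is a unit vector $\ba'\in H$ such that, on every crossed facet in $H$, the function $\Phi_\infty$ is a nonzero multiple of $\ip{\ba'}{\cdot}$. If $H$ contains no crossed facet, any $\ba'$ will do. Put
\[
H^+=\{\bx\in H:\ip{\ba'}{\bx}>0\},\qquad Z=\{\bx\in H:\ip{\bw_i}{\bx}\le0\text{ for all }i\},
\]
and let $N$ be the union of the spans of the faces in $H$ of dimension at most $d-3$.

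We first show that $\Phi_\infty$ has no zero in $H^+\setminus(Z\cup N)$. Such a zero $\bx$ would lie in a face $E\subset H$ of dimension at least $d-2$. If $\Phi_\infty$ is not identically zero on $E$, then $E$ is crossed. So is any facet in $H$ whose closure contains $E$, and this forces $\ip{\ba'}{\bx}=0$, a contradiction. Otherwise, let $A=\{i:\ip{\bw_i}{\bx}>0\}$. Then $\sum_{i\in A}v_i\bw_i\in E^\perp$, and $E^\perp$ is spanned by at most two weights. Nondegeneracy gives $\bw_i\perp\bx$ for all $i\in A$. So $A$ is empty and $\bx\in Z$, again a contradiction.

Next we show that $H^+\setminus Z$ is connected. It is the union of the convex sets $O_i=\{\bx\in H^+:\ip{\bw_i}{\bx}>0\}$, which are open in $H$. The weights span $\R^d$ and $\dim H\ge3$, so there are $i,i'$ for which $\ba',\bw_i,\bw_{i'}$ define independent forms on $H$. In particular, $O_i$ meets $O_{i'}$. Consider any other $\bw_l$. If it is a multiple of $\ba'$ as a form on $H$, then $O_l$ is empty or equals $H^+$. If not, it is independent of $\ba',\bw_i$ or of $\ba',\bw_{i'}$, so $O_l$ meets $O_i$ or $O_{i'}$. This proves connectedness.

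Removing finitely many subspaces of codimension at least two from a connected open subset of $H$ leaves a connected dense subset. Thus $\Phi_\infty$ has one strict sign on $H^+\setminus(Z\cup N)$. As it is continuous and vanishes on $Z$, it does not take both signs on $H^+$.

On the other hand, there are training points of both labels within distance $t$ of $H$ whose projections $P\bx_i$ onto $H$ lie in $H^+$. For these points,
\[
|\Phi(\bx_i)-\Phi_\infty(P\bx_i)|\le\sum_l|v_l|\|\bu_l\|\sqrt{t^2+\kappa}\le\tfrac12\|\bt\|^2\sqrt{t^2+\kappa}<1 .
\]
So $y_i\Phi_\infty(P\bx_i)>0$, and both signs occur on $H^+$. This is a contradiction.
\end{proof}

\subsection{Irredundant KKT points are nondegenerate}

\begin{lemma}\label{lem:generic}
Fix unit vectors $\bz_1,\dots,\bz_n$. For almost every $(t_1,\dots,t_n)\in(0,\infty)^n$ and every choice of labels, all irredundant bias-free KKT points for the inputs $\bx_i=\bz_i/t_i$ are nondegenerate.
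\end{lemma}

\begin{proof}
Consider an irredundant KKT point with margin set $I$. After rescaling the multipliers $\lambda\in\R^I$, stationarity reads $\varsigma_j\hw_j=\sum_{i\in I}\lambda_iy_i\sigma_{ij}\bz_i$. Let $P_j$ be the projection onto the orthogonal complement of $\{\bz_i:i\in I,\ \bz_i\perp\hw_j\}$. Applying $P_j$ gives $\hw_j=L_j\lambda$, where $L_j$ is the linear map
\[
L_j\lambda=\varsigma_jP_j\sum_{i\in I:\ \ip{\hw_j}{\bz_i}>0}\lambda_iy_i\bz_i .
\]
The $i$th entry of $L_j^\top L_j\lambda=L_j^\top\hw_j$ is $\varsigma_jy_i\relu{\ip{\hw_j}{\bz_i}}$. Irredundancy therefore says that the vectors $L_j^\top L_j\lambda$ are independent, and in particular $k\le|I|$. The margin equations $y_i\Phi(\bz_i)=t_i$ become
\[
(t_i)_{i\in I}=\Psi(\lambda,c):=\sum_{j=1}^kc_jL_j^\top L_j\lambda .
\]

The labels, the set $I$, the width $k$, the signs $\varsigma_j$ and the maps $L_j$ range over a finite family that does not depend on the $t_i$. Fix one choice. Let $\mathcal V$ be the set of $\lambda\in\R^I$ for which $\|L_j\lambda\|^2=1$ for all $j$ and the vectors $L_j^\top L_j\lambda$ are independent. These vectors are half the gradients of the $k$ constraints. So $\mathcal V$ is empty or a smooth manifold of dimension $|I|-k$.

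For fixed $\lambda\in\mathcal V$, the directions $\hw_j=L_j\lambda$ are fixed, and each way in which nondegeneracy can fail confines $c$ to a proper linear subspace of $\R^k$. By Fubini's theorem, the degenerate pairs $(\lambda,c)$ form a null subset of the $|I|$-dimensional manifold $\mathcal V\times\R^k$. The smooth map $\Psi$ sends this subset to a null subset of $\R^I$. A finite union over all choices completes the proof.
\end{proof}

\subsection{Max-margin networks}

Let $\mathcal K\subset\R^n$ be the convex hull of the vectors $\pm(y_i\relu{\ip{\bw}{\bx_i}})_{i\le n}$ with $\|\bw\|=1$. It is compact and symmetric. Let $\Lambda$ be the least number for which $\Lambda\mathcal K$ contains a vector with all entries at least $1$. We have $\sum_j|v_j|\|\bw_j\|\le\frac12\|\bt\|^2$, with equality after rescaling each neuron. Hence $\Lambda$ is the optimal value of the bias-free problem \eqref{eq:mm} over all widths. By Carath\'eodory's theorem it is attained at width $n+1$. The same reasoning applies with biases.

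\begin{lemma}\label{lem:dual}
Suppose that $\Lambda<\infty$. Then an irredundant bias-free max-margin network exists. Moreover, for every bias-free max-margin network there is $\bg\in\R^d$ such that
\begin{equation}\label{eq:g}
\varsigma_j\ip{\bg}{\hw_j}\ge0\ \text{ for all }j,\qquad\ip{\bg}{\hw_j}=\varsigma_j-\varsigma_l\ \text{ whenever }\hw_l=-\hw_j .
\end{equation}
\end{lemma}

\begin{proof}
Among the optimal networks with the fewest neurons, take one with the largest margin set $I$. Suppose that $\sum_j\beta_j\varsigma_j\relu{\ip{\hw_j}{\bx_i}}=0$ for all $i\in I$, with $\beta\neq0$. The coefficients $c+t\beta$ are feasible for small $|t|$, so optimality gives $\sum_j\beta_j=0$. As $t$ increases, the network stays optimal until a coefficient vanishes or a new point reaches the margin. Either event contradicts our choice. So this network is irredundant.

By the minimax theorem, $1/\Lambda=\max_{\ba\in\mathcal K}\min_ia_i=\min_\pi\max_{\ba\in\mathcal K}\ip{\pi}{\ba}$, where $\pi$ ranges over probability vectors. Let $\lambda=\Lambda\pi$ for an optimal $\pi$, and put $G(\bw)=\sum_i\lambda_iy_i\relu{\ip{\bw}{\bx_i}}$. Then $|G|\le1$ on the unit sphere. For any optimal network,
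\[
\Lambda\le\sum_i\lambda_iy_i\Phi(\bx_i)=\sum_jc_j\varsigma_jG(\hw_j)\le\sum_jc_j=\Lambda,
\]
so $G(\hw_j)=\varsigma_j$ for all $j$. The vector $\bg=\sum_i\lambda_iy_i\bx_i$ satisfies $\ip{\bg}{\bw}=G(\bw)-G(-\bw)$, which gives \eqref{eq:g}.
\end{proof}

\begin{lemma}\label{lem:norm}
There are absolute constants $C_1,c_0>0$ such that the following holds for $d\le n\le e^{c_0d}$ independent inputs from $\mathcal N(0,\rho^2I_d)$. With probability $1-o(1)$, every labeling satisfies $\Lambda\le C_1(n/d)^{0.8}/\rho$.
\end{lemma}

\begin{proof}
Let $\bz_i=\bx_i/\|\bx_i\|$ and $\gamma=\sqrt{8\log n/d}$. For small $c_0$, standard concentration bounds \cite{vershynin} give, with probability $1-o(1)$,
\[
\|\bx_i\|\ge\rho\sqrt d/2\ \text{ for all }i,\qquad|\ip{\bz_i}{\bz_l}|\le\gamma\ \text{ for all }i\ne l,\qquad\Big\|\sum_i\bx_i\bx_i^\top\Big\|\le9\rho^2n .
\]
We work on this event, where $\|\sum_i\bz_i\bz_i^\top\|\le36n/d$. Let $m=2\ell+1$ be the least positive odd integer with $n\gamma^m\le1/4$.

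Let $X$ be a standard Gaussian with density $\varphi$, and put $\psi(a)=\E\relu{a+X}$. Then $\psi''=\varphi$ and $|\psi'''|\le1$. Let $h_m$ be the orthonormal Hermite polynomial of degree $m$, and let $\mu=\E[\psi'(X)h_m(X)]$. Integration by parts gives $\mu=(\varphi*\varphi)^{(2\ell)}(0)/\sqrt{m!}$. Since $(\varphi*\varphi)(a)=e^{-a^2/4}/(2\sqrt\pi)$ and $\binom{2\ell}{\ell}\ge4^\ell/m$,
\[
|\mu|=\frac{1}{2\sqrt\pi\,4^\ell}\sqrt{\binom{2\ell}{\ell}\frac1m}\ \ge\ \frac{2^{-\ell}}{2\sqrt\pi\,m}.
\]
We use two facts from Gaussian analysis \cite{odonnell}. If $X,X'$ are standard jointly Gaussian variables with correlation $\varrho$, then $\E[F(X)h_m(X')]=\varrho^m\E[F(X)h_m(X)]$ for square-integrable $F$. If $Q$ is a polynomial of degree at most $m$ in Gaussian variables, then $\|Q\|_3\le2^{m/2}\|Q\|_2$.

Let $\bg,\bg'$ be independent standard Gaussian vectors, and define
\[
\br=\mu^{-1}\sum_ly_l\,h_m(\ip{\bg}{\bz_l})\,\bz_l,\qquad A=|\mu|^{-1}\sqrt{72n/d}.
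\]
The first fact gives
\begin{equation}\label{eq:signal}
y_i\,\E\big[\psi'(\ip{\bg}{\bz_i})\ip{\br}{\bz_i}\big]=\sum_ly_iy_l\ip{\bz_i}{\bz_l}^{m+1}\ge\tfrac34 .
\end{equation}
It also shows that the variables $h_m(\ip{\bg}{\bz_l})$ have Gram matrix $(\ip{\bz_l}{\bz_{l'}}^m)_{l,l'}$. This matrix has norm at most $2$, since its absolute row sums are at most $5/4$. Hence every unit vector $\ba$ satisfies
\[
\E\ip{\br}{\ba}^2\le2\mu^{-2}\sum_l\ip{\bz_l}{\ba}^2\le A^2 .
\]
It follows that $\E\|\br\|\le A\sqrt d$ and, by the second fact, $\E|\ip{\br}{\bz_i}|^3\le2^{3m/2}A^3$.

Set $\tau=2^{-3m/4}A^{-3/2}$ and
\[
f(\bx)=\frac1{2\tau}\E\Big(\relu{\ip{\bg+\bg'+\tau\br}{\bx}}-\relu{\ip{\bg+\bg'-\tau\br}{\bx}}\Big).
\]
At $\bx=\bz_i$, averaging over $\bg'$ replaces the ReLU by $\psi$. By Taylor's theorem, $y_if(\bz_i)$ differs from the left side of \eqref{eq:signal} by at most $\tau^2\E|\ip{\br}{\bz_i}|^3/6\le1/6$. So $y_if(\bz_i)\ge1/2$, and $y_if(\bx_i)\ge\rho\sqrt d/4$. Since $f$ is an average of neurons and $\mathcal K$ is closed, convex and symmetric,
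\[
\Lambda\le\frac4{\rho\sqrt d}\cdot\frac{\E\|\bg+\bg'\|+\tau\E\|\br\|}{\tau}\le\frac4\rho\Big(\frac{\sqrt2}\tau+A\Big)\le\frac{C_2^m(n/d)^{3/4}}\rho
\]
for an absolute constant $C_2>1$.

Finally, $m\le2+\log(4n)/\log(1/\gamma)$. If $n\le d^2$ and $d$ is large, then $\gamma\le d^{-1/3}$ and $m\le9$. If $n>d^2$, we use $\gamma\le\sqrt{8c_0}$ with $c_0$ small to get $C_2^m\le C_2^2(4n)^{1/40}$. This is $O((n/d)^{1/20})$, because $n\le(n/d)^2$. Both cases give the claim.
\end{proof}

\subsection{Neurons with opposite directions}

\begin{lemma}\label{lem:antipodal}
Let $\bt$ be a crossing, nondegenerate, bias-free KKT point with distinct directions $\hw_j$. Suppose that some $\bg$ satisfies \eqref{eq:g}. Then every margin $q>0$ is attainable with at most $8k$ points.
\end{lemma}

\begin{proof}
All loads have last coordinate zero. By Lemma~\ref{lem:pair}, it suffices to find at most $4k$ loads with positive values and total contribution $M^*$.

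\emph{Slots.} Each hyperplane $H=\bw_j^\perp$ carries either one neuron $j$ or two neurons $j,l$ with $\hw_l=-\hw_j$. We write $i\in H$ if $H$ carries neuron $i$. Give $H$ its own copies of the four slots $C_H^\pm,D_H^\pm$ of Lemma~\ref{lem:transfer}. That lemma applies, because $\bn_H$ equals $\varsigma_jc_j\hw_j$ or $(\varsigma_jc_j+\varsigma_lc_l)\hw_j$, and $c_j\ne c_l$. If $H$ carries two neurons, give it also the facet slots
\[
(F,\bsig(C_H^+)+\be_l)\qquad\text{and}\qquad(F',\bsig(D_H^+)+\be_l).
\]
For $\bze\in H$, adding $\bze,-\bze,-\bze,\bze$ to the loads on $F,C_H^+,F',D_H^+$ leaves the total contribution unchanged. It moves the value $\ip{\bph_{C_H^+}}{\bze}$ from $C_H^+$ to $F$, and the value $\ip{\bph_{D_H^+}}{\bze}$ from $F'$ to $D_H^+$. By the crossing condition, these two amounts can be chosen arbitrarily. So in both cases, value can be redistributed freely among the slots of $H$. There are at most $4k$ slots, and it remains to give each $H$ a positive total value.

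\emph{Loads.} Put $\mu_i=v_i\ip{\bw_i}{\bg}\ge0$. Consider the continuous-time Markov chain on the hyperplanes with rates $R(H,H')=\sum_{i\in H'}\sigma_i(C_H^-)\mu_i$. Like every finite chain, it has a stationary distribution $\pi$. With $\bar\bsig=\sum_H\pi_H\bsig(C_H^-)$, stationarity says that
\begin{equation}\label{eq:balance}
\pi_H\ip{\bph_{C_H^-}}{\bg}=\pi_H\sum_{H'}R(H,H')=\sum_{H'}\pi_{H'}R(H',H)=\sum_{i\in H}\bar\sigma_i\mu_i .
\end{equation}
Let $\br_i=\bm_i^*-\bar\sigma_i\bg$. For each $H$, place $\br_j$ on $C_H^+$ and $\pi_H\bg-\br_j$ on $C_H^-$. If $H$ carries two neurons, then $\bar\sigma_j+\bar\sigma_l=1$, so
\[
\br_j+\br_l=(\varsigma_j-\varsigma_l)\hw_j-\bg,
\]
which lies in $H$ by \eqref{eq:g}. In that case, also add $\br_j+\br_l$ to the load on $F$ and subtract it from the load on $C_H^+$.

Since $J_H=\be_j$ in the first case and $J_H=\be_j-\be_l$ in the second, the slots of $H$ contribute $\pi_H\bsig(C_H^-)\bg^\top+\sum_{i\in H}\be_i\br_i^\top$. The sum over all $H$ is $M^*$. By \eqref{eq:balance}, the total value of $H$ is
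\[
\pi_H\ip{\bph_{C_H^-}}{\bg}+\sum_{i\in H}(c_i-\bar\sigma_i\mu_i)=\sum_{i\in H}c_i>0.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:random}}

\begin{proof}
We first show that $S$ is $t$-mixed for $t=1/B=\rho(d/n)^{0.9}$. By the $\epsilon$-net theorem \cite{blumer}, for a class of VC dimension $D$, an i.i.d.\ sample whose size is at least a universal constant times $(D\log(2/\epsilon)+\log(2/\beta))/\epsilon$ meets every set of probability at least $\epsilon$, except with probability $\beta$. Consider the sets
\[
\{(\bx,y):|\ip{\ba}{\bx}|\le t,\ \ip{\ba'}{\bx}>0,\ y=y_0\},\qquad\ba,\ba'\text{ orthonormal},\quad y_0\in\{\pm1\}.
\]
Each is defined by three halfspaces and a label, so $D=O(d)$. Each has probability at least $\eta\varphi(1)t/\rho\ge\eta(d/n)^{0.9}/5$. For $\beta=e^{-d}$, the required inequality holds once $(n/d)^{0.1}\ge C_\eta\log(n/d)$, where $C_\eta$ depends only on $\eta$. This is true when $C_0$ is large.

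By Lemma~\ref{lem:norm}, with probability $1-o(1)$ the bias-free max-margin networks have $\|\bt\|^2=2\Lambda\le2C_1(n/d)^{0.8}/\rho$. This is at most $B$ when $C_0$ is large, and allowing biases can only lower the optimum. Given the directions of the inputs, their lengths have a joint density. So the conclusion of Lemma~\ref{lem:generic} holds almost surely. We work on the intersection of these three events.

Let $\bt$ be as in (a) or (b). It is nondegenerate, its directions are distinct, and $k\le n$. If its weights do not span $\R^d$, the splitting described after Theorem~\ref{thm:old} gives the required set. Otherwise the network is crossing by Lemma~\ref{lem:mixed}, since $\|\bt\|^2t\le1$. Condition \eqref{eq:g} holds by Lemma~\ref{lem:dual} in case (a), and with $\bg=0$ in case (b). Lemma~\ref{lem:antipodal} now gives the required set, with at most $8k\le8n$ points.

In case (c) we have $B\le1$. Hence $\|\bt\|^2\sqrt{t^2+1}\le\sqrt{1+B^2}<2$, and Lemma~\ref{lem:mixed} applies.
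\end{proof}

\section{Proofs for Section~\ref{sec:examples}}\label{app:limits}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
(a) Take one neuron with $\bu_0=(0,1)$ and $v_0=1$, and $2d$ neurons with $\bu_{i,\pm}=\sqrt2(\pm\be_i,0)$ and output weight $-\sqrt2$. Then $\Phi(\bx)=1-2\|\bx\|_1$, and all points of $S_1$ have margin $1$. Give the origin the multiplier $2d+1$ and every other point the multiplier $1$. At vanishing pre-activations, use the subgradient $1/(2d+1)$ at the origin and $0$ at the other points. Then $\bm_0=(0,1)$ and $\bm_{i,\pm}=(\mp\be_i,0)$, so the residual is zero.

For $d=1$, a weighted set that avoids the origin has $\bm_0=\bm_{1,+}+\bm_{1,-}$. The rows of $M^*$, which we have just computed, violate this identity.

(b) Define positive numbers by
\[
\lambda_0^3=\tfrac{16}9,\quad\lambda=\tfrac{\lambda_0}{4d},\quad b^2=\tfrac34\lambda_0,\quad\alpha^2=\tfrac32\lambda,\quad2d\lambda^2\alpha^2a^2=1,\quad v_1^2=\lambda_0,\quad v_2^2=\tfrac12\lambda_0 .
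\]
Only the first layer has biases. Its neurons are $h_0=\relu{b}$ and $\relu{\pm\alpha x_i}$, and we write $h=\alpha\|\bx\|_1$ for the sum of the latter. Let
\[
\Phi(\bx)=v_1\relu{\frac{h_0}{v_1b}-\frac h{v_1\alpha a}}-v_2\relu{0\cdot h_0+\frac h{v_2\alpha a}}
=\relu{1-\frac{\|\bx\|_1}a}-\frac{\|\bx\|_1}a .
\]
All points of $S_a$ have margin $1$. Use the multiplier $\lambda_0$ at the origin and $\lambda$ elsewhere. In the chain rule, take the derivative of the ReLU at zero to be $1/2$ in the second layer. In the first layer, take it to be $1/(4d)$ at the origin and $0$ at the other points.

The stationarity equation for the input weights of $h_0$ holds by symmetry. The remaining equations reduce to
\begin{align*}
\text{output layer:}\quad&v_1^2=\lambda_0,\qquad v_2^2=2d\lambda,\\
\text{second layer:}\quad&v_1^2b^2(\lambda_0-d\lambda)=1,\qquad\tfrac12v_1^2\lambda\alpha^2a^2=1,\qquad\tfrac12\lambda_0=2d\lambda,\qquad v_2^2\lambda\alpha^2a^2=1,\\
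\text{first layer:}\quad&b^2=\lambda_0-d\lambda,\qquad\alpha^2=\tfrac32\lambda,\qquad\lambda=\lambda_0/(4d).
\end{align*}
All of them follow from the definitions, so this network is a KKT point.

In any KKT set, the equation for $v_1\ne0$ requires a point at which the first neuron of the second layer has positive output. Such a point has $\|\bx\|_1<a$, so its distance from the origin is less than $a$.
\end{proof}

\end{document}
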